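# Lazy Elastic Net Updates Without Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

Constant-time delayed updates for elastic net regularization rely on clipping each weight at zero. The ordinary subgradient step does not clip, so the weight of an absent feature overshoots and oscillates. This paper asks whether that step can also be applied lazily and exactly. The answer depends on the learning rate schedule through one number: the logarithm $H$ of the number of sign patterns that an idle weight can follow. For every schedule, we give an online algorithm with amortized cost $O(H\log n)$ per weight over $n$ steps, and prove a lower bound of $\Omega(H)$. For power-law learning rates we close the gap. Before an explicit threshold set by the $\ell_2^2$ penalty, sign patterns are counted by binary partitions, and $(\tfrac12+o(1))\log_2^2 n$ comparisons are necessary and sufficient to apply $n$ delayed updates. After the threshold the cost is $\Theta(\log n)$. For some other decreasing schedules, arbitrarily close to constant, nothing is asymptotically faster than dense updating.

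## 1 Introduction

When examples have at most $p$ nonzero features out of $d$, one would like a training step to cost about $p$ operations. Lipton and Elkan [1] achieve this for elastic net regularization with varying learning rates. They postpone the regularization of absent features and later apply it in constant time from two cached sequences.

Their rule for stochastic gradient descent (SGD) sets a weight to zero whenever the penalty would change its sign. This is not the rule obtained by adding the penalty to the loss and differentiating. Automatic differentiation takes the derivative of $|w|$ to be $\operatorname{sgn}(w)$ (see [2]), and the resulting step carries a small weight past zero. The direction of each later step then depends on the outcome of all earlier ones. Can such steps still be skipped, with exactly the result of dense training?

We answer this question within a logarithmic factor for every schedule, and within a constant factor for the power laws $\eta_t=c(t+t_0)^{-\alpha}$, $0<\alpha\le1$. Write $n=\lfloor d/p\rfloor\ge2$, and let $\lambda_2$ be the strength of the $\ell_2^2$ penalty. The amortized costs in exact arithmetic are as follows.

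| Update and schedule | Time per example |
|---|---|
| Clipped, any schedule [1] | $O(p)$ |
| Unclipped, any schedule | $\Omega(pH)$ and $O(pH\log n)$ |
| Unclipped, power law, while $1/\eta_{t+1}-1/\eta_t>\lambda_2$ | $\Theta(p\log^2 n)$ |
| Unclipped, power law, once $1/\eta_{t+1}-1/\eta_t\le\lambda_2$ | $\Theta(p\log n)$ |
| Unclipped, worst decreasing schedule | $\Theta(d)$ |

The third row excludes $O(n\log n)$ steps at each end of its range. These add $O(d\log^4 n)$ time to the entire run.

## 2 Background and Definitions

Logarithms are to base 2, and $\operatorname{sgn}(0)=0$.

### 2.1 Stochastic Gradient Descent Without Clipping

Fix $\lambda_1>0$, $\lambda_2\ge0$, and learning rates $\eta_1,\eta_2,\ldots>0$ with $\eta_t\lambda_2<1$. For the penalty $\lambda_1\|w\|_1+\frac{\lambda_2}{2}\|w\|_2^2$, the update is

$$w^{(t+1)}=(1-\eta_t\lambda_2)w^{(t)}-\eta_t\lambda_1\operatorname{sgn}(w^{(t)})-\eta_t\nabla L_t(w^{(t)}).\tag{1}$$

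The loss gradient involves only the at most $p$ features of example $t$, and takes $O(p)$ time to evaluate. We call the other weights *idle* at step $t$.

As in [1], let $P(t)=\prod_{\tau=1}^t(1-\eta_\tau\lambda_2)$, with $P(0)=1$. An idle weight, rescaled as $z_t=w_j^{(t)}/P(t-1)$, satisfies

$$z_{t+1}=z_t-b_t\operatorname{sgn}(z_t),\qquad b_t=\frac{\lambda_1\eta_t}{P(t)}.\tag{2}$$

An idle weight that lands exactly on zero stays there.

### 2.2 Sign Patterns

A *window* $[s,e)$ consists of the $n=e-s$ steps $s,\dots,e-1$. Run (2) through the window from a starting value $z_s$. If $z_e\ne0$, call $(\operatorname{sgn}z_s,\dots,\operatorname{sgn}z_e)$ its *sign pattern*. Let $N$ be the number of patterns that occur, and let $H=\log N$.

**Lemma 1.** *The starting values with a given pattern form an open interval, on which $z_s\mapsto z_e$ is a translation. Exactly $N-1$ starting values have $z_e=0$. Also $N\ge2n+2$, and every subwindow has at most $N$ patterns.*

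*Proof.* Once the signs are fixed, each $z_t$ is $z_s$ plus a constant, so each sign restricts $z_s$ to an open half-line. The map (2) is finite-to-one, so only finitely many starting values reach zero. The $N$ intervals are the components of their complement, which gives the count $N-1$.

The $2n+1$ values $0$ and $\pm(b_s+\dots+b_t)$, $s\le t<e$, all reach zero. Hence $N\ge2n+2$.

A pattern of a subwindow extends forward, because its interval contains points that never reach zero. It extends backward, because $z+b_t\operatorname{sgn}z$ is a preimage of $z$ under step $t$. ∎

## 3 Lazy Updates

To *process a window* is to compute $w^{(e)}$ from $w^{(s)}$ and the intervening examples. We divide training into windows of length $n\le d/p$. A weight is brought current when its feature appears, and all weights are brought current at the end of the window. Thus a window requires at most $pn+d\le2d$ delayed updates. The costs in the table are costs per window divided by $n=\lfloor d/p\rfloor$.

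Our algorithms use exact arithmetic and comparisons at unit cost, and handle each example as it arrives. Our lower bounds are for algebraic computation trees whose input includes $w^{(s)}$. A tree may contain arbitrary real constants, so tables computed from the schedule are free. The model does not include rounding a real number to an integer.

## 4 Prior Work

Delayed regularization originates with Carpenter [3], Langford, Li and Zhang [4], and Duchi and Singer [5]. It was extended to the elastic net in [1] and to proximal variance-reduced methods in [6]. For the $\ell_1$ penalty, these methods all clip or take a proximal step. Tsuruoka, Tsujii and Ananiadou [7] consider the unclipped rule, but replace it with a different one. We know of no earlier exact lazy method or lower bound for (1) with decreasing learning rates.

Recurrence (2) has been studied in number theory. For $b_t=1/t$, Bettin, Molteni and Sanna [8] prove that the signs form Thue–Morse blocks of nondecreasing length, and they note that this extends to $b_t=t^{-\alpha}$. They use this structure to determine how closely greedy signed sums approach their target. Our Lemma 3, and the passage from one block length to the next, adapt their Lemma 3.11. The algorithm, the exact count with its lower bound, and the treatment of $\lambda_2>0$ are our additions. The numbers in our count also occur in kneading theory [9], as the lap numbers of the Feigenbaum map.

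Our general algorithm uses the segment merge analyzed by Farach and Thorup [10] and improved by Iacono and Özkan [11] and by Bille, Ettienne and Gørtz [12]. Their bounds involve $\log U$, where keys are integers in a universe of size $U$. These bounds do not apply directly here. Weights are real, and even the steps $1/t$ in one window have a common denominator exponential in $n$. We show that the number of sign patterns can take the place of $U$.

## 5 Lazy Updating with Arbitrary Learning Rates

### 5.1 Folding the Sorted Weights

Step (2) folds the positive magnitudes at $b_t$, sending $y$ to $|y-b_t|$. This splits a sorted list into two sorted lists, which we can merge.

**Theorem 1.** *For every schedule, a window of length $n\le d/p$ can be processed in $O(dH\log 2n)$ time and $O(d)$ space. The algorithm needs neither $H$ nor future learning rates.*

*Proof.* Divide the coordinates into $\lceil d/n\rceil$ groups of size at most $n$. Store the nonzero weights of each group at the leaves of a 2–3 tree, with key $|z|$ and a sign bit. Keep parent pointers and a pointer to each leaf.

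Each node records its extreme keys and a pending map $y\mapsto\pm y+a$. A minus sign also reverses the order of the subtree and flips its sign bits. Pending maps are passed down when a node is visited. Reading a weight, insertion, deletion, splitting and joining each take $O(\log 2n)$ time.

At step $t$, remove the weights of the features that are present and update them by (1). Then do the following in each group.

1. Delete the keys equal to $b_t$, since those weights become zero.
2. Split the tree at $b_t$. Apply $y\mapsto b_t-y$ to the lower part and $y\mapsto y-b_t$ to the upper part.
3. Merge the parts in rounds. While both are nonempty, choose one with the smaller minimum, and let $\theta$ be the minimum of the other. Split off all keys at most $\theta$ from the chosen part and append them to the output. When one part is empty, append the other.

Finally, reinsert the updated weights that are nonzero. It remains to bound the number of rounds.

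*Integer coordinates.* Fix a group with $M$ insertions during the window, including the initial ones. Then $M\le n(n+1)$. Let $f_t(y)=|y-b_t|$ for $y>0$ and $f_t(0)=0$. Put $F_t=f_{e-1}\circ\dots\circ f_t$, with $F_e$ the identity. For the analysis only, define

$$E=\{0\}\cup\{F_t(y):\text{key }y\text{ is inserted at time }t\},\qquad Z_t=F_t^{-1}(E).$$

Every key stored at time $t$ lies in $Z_t$, and so does $b_t$ for $t<e$. By Lemma 1, each point has at most $N$ preimages under $F_t$. Thus $|Z_t|\le U:=N(M+1)$. Since $N\ge2n+2$, we have $J:=\lceil\log U\rceil=O(H)$.

Give $y\in Z_t$ the rank $r_t(y)=|Z_t\cap[0,y)|$. We have $Z_t=f_t^{-1}(Z_{t+1})$, and for $y>0$ the map $f_t$ is a bijection from the closed interval between $y$ and $b_t$ onto $[0,f_t(y)]$. Therefore

$$r_{t+1}(f_t(y))=|r_t(y)-r_t(b_t)|\qquad(y\in Z_t,\ y>0).$$

So the maps in step 2 act on ranks as a reflection and a translation.

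*Amortization.* For a set $R$ of ranks, let $R_i=R+[-2^i,2^i]$ and

$$\Psi(R)=\sum_{i=0}^J2^{-i}\operatorname{length}(R_i).$$

This potential is nonnegative and invariant under translation and reflection. Deletion does not increase it. An insertion increases it by at most $2(J+1)$. So does a split, when the potentials of the two parts are added, because their $i$th neighborhoods overlap in length at most $2^{i+1}$.

Merging $R$ and $R'$ lowers the total potential by $\sum_i2^{-i}\operatorname{length}(R_i\cap R'_i)$. If the merge takes $q$ rounds, its thresholds $\theta$ increase strictly and come alternately from the two parts. Consecutive thresholds thus bound $q-1$ rank intervals with disjoint interiors. Such an interval, of length $\ell\ge1$, lies in $R_i\cap R_i'$ for $i=\lceil\log\ell\rceil$ and contributes at least $1/2$. The potential therefore falls by at least $(q-1)/2$.

The group consequently uses at most $n+4(J+1)(M+n)$ rounds. Over all groups, the values of $M+n$ sum to $O(d)$. There are $O(dH)$ tree operations in total. ∎

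### 5.2 A Lower Bound for Every Schedule

We use Ben-Or's theorem [13]: an algebraic computation tree deciding membership in a subset of $\mathbb R^d$ with $C$ connected components has depth at least $c_1\log C-c_2d$, for absolute constants $c_1,c_2>0$.

**Theorem 2.** *For every schedule, processing a window requires $\Omega(dH)$ operations in the worst case.*

*Proof.* Let every weight be idle throughout the window. By Lemma 1, the starting models whose final weights are all nonzero form a set with $N^d$ components. A tree of depth $D$ that processes the window decides membership in this set after $d$ further tests. Hence $D+d\ge c_1dH-c_2d$. Also $D\ge d$, since a generic input requires $d$ new numbers to be computed. Together these give $(c_2+2)D\ge c_1dH$. ∎

If tables of unlimited size are free, this bound is attained for every schedule: by Lemma 1, a delayed update is a binary search among at most $N$ intervals. Theorem 1 comes within a logarithmic factor using no such tables.

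A decreasing learning rate does not by itself make $H$ small.

**Corollary 1.** *Let $\lambda_1=1$, $\lambda_2=0$ and $\eta_t=1+a2^{-t/2}$, where $0<a\le1$. Every window requires $\Omega(dn)$ operations, the cost of dense updating.*

*Proof.* Put $\delta_t=b_t-b_{t+1}$. Then $\delta_{t+2}=\delta_t/2$ and $2\delta_t<b_t$. If $0<|z_t|<2\delta_t$, the first step changes the sign, so

$$z_{t+2}=z_t-\delta_t\operatorname{sgn}z_t.$$

This maps each of $(-2\delta_t,0)$ and $(0,2\delta_t)$ onto $(-2\delta_{t+2},2\delta_{t+2})$. Every choice of signs at times $s,s+2,\dots$ therefore occurs, and $H\ge n/2$. Apply Theorem 2. ∎

## 6 Lazy Updating with Power-Law Learning Rates

We now give optimal algorithms for two kinds of windows, and then show that every power-law schedule divides into windows of these kinds.

### 6.1 Nondecreasing Steps

The steps $b_t$ can increase even when $\eta_t$ decreases, because of the factor $1/P(t)$.

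**Lemma 2.** *If $b_t$ is nondecreasing on a window, then $N=2n+2$. After $O(n)$ preprocessing, any delayed update within the window takes $O(\log 2n)$ time.*

*Proof.* A nonzero weight keeps its sign until the first $t$ with $|z_t|\le b_t$. Binary search in the partial sums of $b$ finds this time, or shows that it is not reached.

If $|z_t|=b_t$, the weight becomes zero. Otherwise $0<|z_{t+1}|=b_t-|z_t|<b_{t+1}$. By induction, the signs alternate from then on and the weight never vanishes. Its value follows in constant time from the partial sums of $(-1)^tb_t$. Only the $2n+1$ starting values listed in the proof of Lemma 1 reach zero, so $N=2n+2$. ∎

### 6.2 Regular Decreasing Steps

Write $\Delta f_t=f_t-f_{t+1}$. Call a window *regular* if, for each integer $0\le k\le\log n$, the numbers $\Delta^kb_t$ with $s\le t<e-k$ are positive and within a factor 2 of one another. Throughout Sections 6.2–6.4 the window is regular.

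For blocks of steps contained in the window, define

$$D_0(t)=b_t,\qquad D_{k+1}(t)=D_k(t)-D_k(t+2^k).$$

Thus $D_k(t)$ is the sum of $b_t,\dots,b_{t+2^k-1}$ with the Thue–Morse signs $+,-,-,+,\dots$.

The polynomial $\prod_{i<k}(1-X^{2^i})$ is $(1-X)^k$ times a polynomial with nonnegative coefficients. So $D_k$ is a fixed nonnegative combination of shifts of $\Delta^kb$, and its values are also positive and within a factor 2. Writing $\mu_k=\min_tD_k(t)$, we obtain

$$0<D_{k+1}(t)\le\mu_k,\qquad D_{k+1}(t)<D_k(t).\tag{3}$$

**Lemma 3.** *Let $z_t=\sigma y$, with $\sigma=\pm1$ and $y>0$.*

*(a) If $t+2^k\le e$ and $y\le D_k(t)$, the weight is nonzero before time $t+2^k$, and*

$$z_{t+2^k}=-\sigma\,(D_k(t)-y).$$

*(b) If $y<\mu_k$, $t\le v\le e$ and $v-t<2^{k+1}$, then $z_v\ne0$. Its value is obtained by applying (a) once for each power of two in the binary expansion of $v-t$, largest first.*

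*Proof.* For $k=0$, the conclusion of (a) holds for every $y>0$. For $k\ge1$, we prove it by induction under the weaker hypothesis $y<D_{k-1}(t)$.

To pass from $k$ to $k+1$, suppose $y<D_k(t)$. By (3), the claim for $k$ applies at time $t$. It gives $z_{t+2^k}=-\sigma y'$, where $0<y'=D_k(t)-y<D_k(t)$. By (3), it applies again at time $t+2^k$, giving

$$z_{t+2^{k+1}}=\sigma\,(D_k(t+2^k)-y')=-\sigma\,(D_{k+1}(t)-y).$$

For (b), suppose $v>t$ and let $2^j$ be the largest power of two in $v-t$. Then $y<\mu_k\le\mu_j\le D_j(t)$, so (a) applies and leaves a magnitude in $(0,D_j(t))$. If $j=0$, we are done. Otherwise this magnitude is below $\mu_{j-1}$ and fewer than $2^j$ steps remain, so we can repeat. ∎

### 6.3 A Dynamic Programming Algorithm

Besides the partial sums of $b$ and the values $D_k(t)$, we cache alternating sums

$$A_k(t)=D_k(t-2^k)-A_k(t-2^k),$$

with base cases $A_k(t)=0$ for $s\le t<s+2^k$. Extending all tables by one step takes $O(\log 2n)$ time and space.

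Given $t$, $k$ and $y$, set $t_i=t+i2^k$, $y_0=y$ and $y_{i+1}=D_k(t_i)-y_i$. Any term of this sequence is available in constant time:

$$y_i=A_k(t_i)+(-1)^i\,(y-A_k(t)).\tag{4}$$

Directly from the definitions,

$$y_i+y_{i+1}=D_k(t_i)>0,\qquad y_{i+2}=y_i-D_{k+1}(t_i)<y_i.\tag{5}$$

**Algorithm 1.** Bring a nonzero idle weight from time $u$ to time $v$.

1. Search the partial sums of $b$ for the first $t\in[u,v)$ with $|z_t|\le b_t$. If there is none, return $z_u-\operatorname{sgn}(z_u)\sum_{\tau=u}^{v-1}b_\tau$. Otherwise write $z_t=\sigma y$ and set $k=0$.
2. Put $m=\lfloor(v-t)/2^k\rfloor$. Find the least $i\in\{1,\dots,m\}$ with $y_i\le0$.
3. If $i=1$, return 0.
4. If $i\ge2$, replace $(t,y,\sigma,k)$ by $(t_{i-2},y_{i-2},(-1)^i\sigma,k+1)$ and go to step 2.
5. If there is no such $i$, set $z_{t_m}=(-1)^m\sigma y_m$, and apply any remaining steps by Lemma 3(b).

**Theorem 3.** *In a regular window, Algorithm 1 applies $g=v-u\ge2$ delayed updates exactly in $O(\log^2g)$ time. At most $\frac12\log^2g+O(\log g)$ of its comparisons involve the weight.*

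*Proof.* We show that step 2 is always entered with

$$z_t=\sigma y,\qquad 0<y\le D_k(t),\qquad t+2^k\le v.$$

Step 1 establishes this invariant. If $y_0,\dots,y_j$ are positive, then $y_l<D_k(t_l)$ for $l<j$ by (5). Lemma 3(a) then gives $z_{t_j}=(-1)^j\sigma y_j$.

If $i=1$, the invariant forces $y=D_k(t)$, and the weight vanishes at time $t_1\le v$. If $i\ge2$, then (5) gives $0<y_{i-2}\le D_{k+1}(t_{i-2})$. Also $t_{i-2}+2^{k+1}=t_i\le v$, so the invariant is restored.

In step 5, fewer than $2^k$ steps remain. There are none if $k=0$. Otherwise $0<y_m<D_k(t_{m-1})\le\mu_{k-1}$, so Lemma 3(b) applies. This proves correctness.

By (5), the even and odd subsequences of $(y_i)$ both decrease, and at most one of $y_{m-1},y_m$ is nonpositive. We test these two terms. If one is nonpositive, we find $i$ by binary search in its subsequence, using (4). Step 2 therefore takes $\log(g/2^k)+O(1)$ comparisons. Summing over $0\le k\le\log g$ gives the stated bound, since steps 1 and 5 take $O(\log g)$ time. ∎

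### 6.4 Counting the Sign Patterns

Let $B(m)$ be the number of partitions of $m$ into powers of two, with $B(0)=1$. Mahler [14] proved that $\log B(m)=(\frac12+o(1))\log^2m$.

**Theorem 4.** *In a regular window, for each $0\le m\le n$, exactly $B(2m)$ starting values first reach zero after $m$ steps. Consequently*

$$N=1+\sum_{m=0}^nB(2m),\qquad H=\left(\tfrac12+o(1)\right)\log^2n.$$

*Any tree that carries $d$ idle weights through the window makes at least $d\log B(2n)$ tests in the worst case. This holds even if arithmetic is free and arbitrary two-way tests are allowed.*

In particular, the constant $\frac12$ in Theorem 3 is optimal.

*Proof.* Let $B_k(m)$ count the partitions of $m$ into powers of two that are at least $2^k$. For $m\ge2^k$,

$$B_k(m)=B_{k+1}(m)+B_k(m-2^k).$$

Suppose $m\ge1$ and $t+\max(m,2^k)\le e$. Let $C_k(t,m)$ count the values $z_t\in(0,D_k(t))$ that first reach zero after $m$ steps. We claim that

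$$2C_k(t,m)=B_k(m)-\mathbf 1[m=2^k].\tag{6}$$

If $m<2^{k+1}$, the right side is zero. So is the left: Lemma 3(a) keeps the weight nonzero through time $t+2^k$, and (3) with Lemma 3(b) covers any remaining steps.

If $m\ge2^{k+1}$, cut $(0,D_k(t))$ at $D_{k+1}(t)$. By Lemma 3(a), the cut point first reaches zero after $2^{k+1}$ steps. In $2^k$ steps the upper interval maps bijectively onto $(-D_k(t+2^k),0)$, without reaching zero. Since (2) is an odd map,

$$C_k(t,m)=C_{k+1}(t,m)+\mathbf 1[m=2^{k+1}]+C_k(t+2^k,m-2^k).$$

Now (6) follows by induction on $m$ and, for fixed $m$, downward induction on $k$. The indicator terms cancel.

Consider a positive starting value that first reaches zero after $m\ge1$ steps. Either it equals $b_s+\dots+b_{s+m-1}$, or it first enters $(0,b_{s+j})$ after $j<m$ steps without changing sign. For each $j$, the starting values of the second kind are translated onto that whole interval. Counting both signs gives

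$$2+2\sum_{j=0}^{m-1}C_0(s+j,m-j)=\sum_{i=0}^mB(i)=B(2m).$$

The last equality follows by deleting the ones from a binary partition of $2m$ and halving the other parts. For $m=0$ the only starting value is zero. Lemma 1 and Mahler's estimate now give $N$ and $H$.

For the lower bound, let $o\in\mathbb R^d$ be one of the $B(2n)^d$ vectors whose coordinates all first reach zero after $n$ steps. The signs before time $e$ are constant near $o$, so in a neighborhood of $o$ the required output is $z-o$.

Each leaf of the tree outputs a fixed rational map. A rational map other than $z\mapsto z-o$ agrees with it only on a set of measure zero. Some leaf must therefore output exactly this map. Different vectors $o$ require different leaves, so the tree has at least $B(2n)^d$ leaves. ∎

### 6.5 Elastic Net with Power-Law Decay

Let $\eta_t=c(t+t_0)^{-\alpha}$, with $c>0$, $t_0\ge0$ and $0<\alpha\le1$. Define

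$$G_t=\frac1{\eta_{t+1}}-\frac1{\eta_t}-\lambda_2.$$

By concavity, $G_t$ is nonincreasing. Let $t^*$ be the first time with $G_t\le0$, or $\infty$ if there is none. From (2),

$$\frac{b_t}{b_{t+1}}=1+\eta_tG_t,\qquad\text{so}\qquad\Delta b_t=\eta_tG_t\,b_{t+1}.\tag{7}$$

Thus Lemma 2 applies from time $t^*$ on. Before $t^*$ we need to control differences of $b$ up to order $\log n$, although $b$ is not a power law when $\lambda_2>0$. The factorization (7) provides this control, because $\lambda_2$ disappears from every difference of $G$.

**Lemma 4.** *Let $L=\min(s,\,t^*-1-s)$. If $L\ge9n(1+\log n)$, then $[s,s+n)$ is regular.*

*Proof.* For a positive sequence write $\omega(f)=\ln(\max f/\min f)$, and for the zero sequence put $\omega(f)=0$. Then

$$\omega(f+f')\le\max(\omega(f),\omega(f')),\qquad \omega(ff')\le\omega(f)+\omega(f').$$

We consider a $k$th difference on the indices $s\le t<e-k$. We also use the product rule

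$$\Delta^k(ff')_t=\sum_{i=0}^k\binom ki\,\Delta^if_t\;\Delta^{k-i}f'_{t+i}.\tag{8}$$

Write the differences of $\eta$ and $G+\lambda_2$ as integrals of derivatives. Each of $\Delta^k\eta_t$ and $\Delta^k(G+\lambda_2)_t$ is then a nonnegative constant times an average of $(t+t_0+x)^{-\gamma}$ over shifts $x\ge0$. The exponents are $\gamma=\alpha+k$ and $\gamma=1-\alpha+k$ respectively. On a range $[s,s+\ell]$, each sequence therefore vanishes identically or varies by a factor at most $(1+\ell/s)^{k+1}$. In particular,

$$\omega(\Delta^k\eta)\le\frac{(k+1)n}L\quad(k\ge0),\qquad\omega(\Delta^kG)\le\frac{(k+1)n}L\quad(k\ge1).$$

We also need $\omega(G)$. It is zero if $\alpha=1$. Otherwise let $\nu>0$ be the minimum of $\Delta G$ on $[s,s+L]$. Since $L\le s$, the maximum there is at most $4\nu$. Since $G_{s+L}>0$, we have $G_{s+n}\ge(L-n)\nu$, while $G_s-G_{s+n}\le4n\nu$. Hence

$$\omega(G)\le\frac{4n}{L-n}\le\frac{5n}L.$$

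Put $h_t=\eta_tG_t$ and $\rho=6n/L$. By (8), each $\Delta^kh$ is positive and satisfies $\omega(\Delta^kh)\le(k+1)\rho$. Also $1<b_t/b_{t+1}\le\eta_t/\eta_{t+1}$, so $\omega(b)\le\rho$. Equations (7) and (8) give

$$\Delta^{k+1}b_t=\sum_{i=0}^k\binom ki\,\Delta^ih_t\;\Delta^{k-i}b_{t+1+i}.$$

For $s\le t<e-k-1$, every index on the right lies in its stated range. By induction, $\Delta^kb$ is positive and $\omega(\Delta^kb)\le(k+1)\rho$. For $k\le\log n$, this is at most $2/3<\ln2$. ∎

**Theorem 5.** *Let the learning rate be a power law as above, and let $n=\lfloor d/p\rfloor\ge2$.*

*(a) A window $[s,s+n)$ satisfying the hypothesis of Lemma 4 costs $\Theta(p\log^2n)$ per example.*

*(b) A window $[s,s+n)$ with $s\ge t^*$ costs $\Theta(p\log n)$ per example.*

*(c) The first $T$ steps of (1) can be performed exactly in $O(pT\log^2n+d\log^4n)$ time and $O(d+n\log n)$ space.*

*The constants do not depend on $c,t_0,\alpha,\lambda_1$ or $\lambda_2$.*

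*Proof.* A window needs at most $2d$ delayed updates and $O(n\log n)$ time for its tables. Part (a) follows from Lemma 4 and Theorems 3 and 4. Part (b) follows from Lemma 2 and Theorem 2.

For (c), choose windows greedily. At a time $s<t^*$, take the greatest length up to $n$ that Lemma 4 allows. If it allows none, take length 1, which is always regular. These windows do not cross $t^*$. From $t^*$ on, use length $n$.

A window shorter than $n$ has $L<9n(1+\log n)$, and at most one has $L=0$. The starting times with $2^j\le L<2^{j+1}$ lie in two intervals of length $2^j$. Their windows have length $\Omega(2^j/(j+1))$, so there are $O(j+1)$ of them. Summing over $j=O(\log n)$ gives $O(\log^2n)$ short windows.

Thus there are $T/n+O(\log^2n)$ windows, each costing $O(d\log^2n)$. Tables are discarded after each window. ∎

For $\eta_t=c/(t+t_0)$ we have $G_t=1/c-\lambda_2$. The long-run cost per example is therefore $\Theta(p\log^2n)$ if $c\lambda_2<1$, and $\Theta(p\log n)$ if $c\lambda_2\ge1$. For $\alpha<1$ and $\lambda_2>0$, the change occurs near $t+t_0=(\alpha/(c\lambda_2))^{1/(1-\alpha)}$. With $\eta_t=1/\sqrt t$ and $\lambda_2=10^{-5}$, this is after about $2.5\times10^9$ steps.

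## 7 Discussion

Clipping is usually justified by the sparsity of the models it produces. The results above show that it is also what makes the cost of delayed elastic net updates independent of the schedule. Without it, constant time is impossible in our model for every schedule. Power laws still allow polylogarithmic time, while an arbitrarily small perturbation of a constant rate can remove the entire benefit.

These results concern exact arithmetic. We report no experiments and do not claim to reproduce floating-point rounding. If all $b_t$ are multiples of some $\delta>0$, then so is every starting value that reaches zero, and Lemma 1 gives $N\le2+2\sum_t b_t/\delta$. For such quantized steps, Theorem 1 automatically has a cost bounded in terms of their precision. Whether its remaining factor $\log n$ can be removed for all schedules, in linear space, is open.
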